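# THE OPTIMAL SPARSITY–ACCURACY TRADEOFF FOR EFFICIENT ATOMIC NORM CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Signal reconstruction often calls for fitting data with a few atoms under a bound on the atomic norm. Forward-backward greedy methods delete atoms as well as adding them, in the hope of finding a short representation whenever one exists. In this paper, we determine how far any efficient method can realize this hope. For atoms of unit length in real dimension $d$, forward steps followed by backward steps give $s$ atoms with excess squared error essentially $1/s-1/d$. We show that this entire curve is optimal, leading constants included, unless NP has quasi-polynomial-time algorithms. The bound holds even when $d^{o(1)}$ atoms are promised to fit the data almost exactly, and even for the recovery of frequencies from irregular samples. In particular, it is hard to guarantee a saving of one percent over the bounds of Maurey and Carathéodory.

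***Index Terms*—** Atomic Norm, Greedy Approximation, Hardness of Approximation, Moment Problems

## 1. INTRODUCTION

Sparse vectors, low-rank matrices and sums of a few sinusoids are all short combinations of elements of a known set of *atoms*. The atomic norm [1] gives a convex formulation of the corresponding inverse problems, including frequency estimation off the grid [2]. Greedy methods of Frank-Wolfe type [3, 4] solve these formulations, reaching excess squared error $O(1/s)$ with $s$ atoms.

The purpose of the formulation, however, is a *short* representation. Rao, Shah, Wright and Nowak [5] therefore added a backward step that discards atoms. They observed much sparser solutions in compressed sensing, moment problems and group sparse recovery, and proved that the rate of the forward method is retained. Later analyses [6, 7] likewise match the forward guarantees. This leaves open whether backward steps, or any other efficient device, can provably exploit the existence of a short representation.

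Two lines of earlier work bear on this question. The first concerns existence. Carathéodory's theorem gives exact representations with $d+1$ atoms, and Maurey's argument [8] gives squared error $1/s$. Matching examples are known [4, 9], and Tinarrage [10] found the sharp dimension-dependent constant. In these examples no short representation exists, so they do not address our question.

The second line concerns computation. Sparse approximation is NP-hard [11]. For $N$ atoms, it remains hard when the sparsity is relaxed by a factor $2^{\log^{1-\delta}N}$, under quasi-polynomial-time assumptions [12, 13]. Recent work treats the dependence on the condition number [14] and related problems for lattices and codes [15]. These results concern unrestricted coefficients. They do not identify the error achievable with $s$ atoms inside the atomic-norm ball.

In this paper, we identify that error. A simple forward-backward method attains $1/s-1/d+1/s^2$. Our main result, Theorem 4.2, shows that it is hard to distinguish data that $2^{(\log d)^\delta}$ atoms fit almost exactly from data whose error is at least $(1-\delta)/s-1/d$ for every larger number $s$ of atoms. Thus even a very strong promise of sparsity is of no use in the worst case. We prove this for the moment problem of [5], whose convex relaxation is a semidefinite program [2]. The other two applications in [5] follow.

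The proof hashes a truth assignment along a binary tree, as in Merkle's construction [16] and Kilian's protocol [17]. It enforces only local consistency of distributions, as in no-signaling proofs [18]. Sparsity takes the place of a cryptographic assumption: for an unsatisfiable formula, the hash at the root must be spread over many values. We then turn this spread into squared error with no loss in the constant.

## 2. NOTATIONS AND PROBLEM SETUP

Let $\mathcal A$ be a compact, centrally symmetric atomic set, and let $\boldsymbol\Phi$ be a linear map into a Euclidean space of real dimension $d$. We consider

$$\min_{\boldsymbol x}\ \mathcal E(\boldsymbol x):=\|\boldsymbol y-\boldsymbol\Phi\boldsymbol x\|^2\quad\text{subject to}\quad\|\boldsymbol x\|_{\mathcal A}\le\tau. \tag{1}$$

The optimal value is $\mathcal E^\star$, and $R:=\tau\max_{\boldsymbol a\in\mathcal A}\|\boldsymbol\Phi\boldsymbol a\|$. A *feasible $s$-atom signal* is a conic combination of at most $s$ atoms with coefficient sum at most $\tau$. The least error of such a signal is $\mathcal E_s$.

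Write $e(\theta)=\exp(2\pi i\theta)$. In the *moment problem* we are given a horizon $N$, a set $S\subset\{1,\dots,N\}$ of $m$ sampling times, and data $\boldsymbol y\in\mathbb C^S$. The feasible $s$-atom signals and their errors are

$$x_t=\sum_{l=1}^s c_l\,e(f_lt),\qquad \sum_l|c_l|\le1,\qquad \mathcal E(\boldsymbol x)=\frac1m\sum_{t\in S}|y_t-x_t|^2, \tag{2}$$

with $f_l\in[0,1)$ and $c_l\in\mathbb C$. This is (1) with $\tau=R=1$ and $d=2m$.

Measures on finite sets are treated as vectors, and $\psi_*\mu$ is the image of $\mu$ under a map $\psi$. Logarithms are binary. QP denotes deterministic time $2^{(\log n)^{O(1)}}$.

Section 3 describes the algorithm. Section 4 proves its guarantee and the matching lower bound. Section 5 gives the consequences for three applications, and Section 6 concludes.

## 3. ALGORITHM

For a finite basis $\mathcal B\subset\mathcal A$, let $\mathcal E(\mathcal B)$ be the minimum of $\mathcal E$ over $\tau\,\mathrm{conv}(\mathcal B)$.

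**Algorithm 1** Forward-backward selection with a budget

1. **Input:** $\mathcal A$, $\tau$, budget $s$, number of forward steps $T$.
2. FORWARD STEPS: Run $T$ Frank-Wolfe iterations on (1). Let $\mathcal B$ be the set of atoms used.
3. BACKWARD STEPS: While $|\mathcal B|>s$, delete the atom $\boldsymbol a$ that minimizes $\mathcal E(\mathcal B\setminus\boldsymbol a)$.
4. **Output:** a minimizer of $\mathcal E$ over $\tau\,\mathrm{conv}(\mathcal B)$.

Unlike the method of [5], Algorithm 1 postpones all deletions and compares them after reoptimization. It uses $T$ linear minimizations over $\mathcal A$ and $O(T^2)$ quadratic programs with $O(T)$ variables.

## 4. ANALYSIS

The upper bound comes from the classical inequality between the inradius and circumradius of a simplex [19]. See [10] for the sharp existence statement.

**Theorem 4.1.** *For $1\le s\le d$, the output of Algorithm 1 satisfies*
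$$\mathcal E(\boldsymbol x)-\mathcal E^\star\le R^2\Big(\frac1s-\frac1d+\frac1{s^2}\Big)+\frac{16R^2}{T+2}.$$

*Proof.* The last term is the standard bound for the forward steps [4]. Consider a deletion from $l+1$ atoms, with images $\boldsymbol b_i=\tau\boldsymbol\Phi\boldsymbol a_i$. Let $\boldsymbol z$ be the point of their convex hull nearest to $\boldsymbol y$.

If $\boldsymbol z$ is in the hull of a proper subset, the deletion costs nothing. By Carathéodory's theorem this happens whenever the $\boldsymbol b_i$ are affinely dependent, and in particular when $l>d$. Otherwise $\boldsymbol z$ is interior to an $l$-simplex and $\boldsymbol y-\boldsymbol z$ is orthogonal to its affine hull. The cost is then the squared distance from $\boldsymbol z$ to the boundary.

All facet centroids lie within $R/l$ of $l^{-1}\sum_i\boldsymbol b_i$, and hence of its projection $\boldsymbol z'$ on the affine hull. Some barycentric coordinate of $\boldsymbol z$ is at most that of $\boldsymbol z'$. So $\boldsymbol z$ is within $R/l$ of a facet hyperplane, and therefore of the boundary. Finally, $\sum_{l=s}^dl^{-2}\le s^{-2}+s^{-1}-d^{-1}$. □

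**Theorem 4.2.** *Fix $\delta\in(0,1/2)$. There is a deterministic quasi-polynomial-time reduction that maps a 3-CNF formula to a moment problem, with quasi-polynomial horizon $N$, and an integer $k\le2^{(\log m)^\delta}$, such that:*

*(a) If the formula is satisfiable, then $\mathcal E_k\le m^{-1/\delta}$. This error is achieved with nonnegative amplitudes and frequencies in $N^{-1}\mathbb Z$.*

*(b) If the formula is unsatisfiable, then*
$$\mathcal E_s\ge\frac{1-\delta}{s}-\frac1{2m}\qquad\text{for every }s\ge k.$$

The proof occupies the rest of this section. We may assume that the formula has $n=2^H$ variables and at most $n$ clauses, each on three distinct variables, and that $n$ is large in terms of $\delta$. Set $\varepsilon=n^{-3}$.

### 4.1. Linear Hash Functions

We use one external result: the strong extractor of Raz, Reingold and Vadhan [20], in the linear form stated in [21].

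**Fact 4.3.** *There is an integer $D=\Theta(\log^3n)$ with the following property. For each $1\le l\le n/2$ there are $2^D$ linear maps $E_j:\mathbb F_2^n\to\mathbb F_2^l$, each computable in polynomial time. If $x$ is uniform on a set of at least $2^{l+D}$ points, then the total variation distance of $E_jx$ from uniform, averaged over $j$, is at most $\varepsilon$.*

Shorter inputs are padded with zeros. Put $F=2^{D+1}/\varepsilon\le2^{2D}$. The next lemma extends the list-decoding property of extractors [22] to small test sets.

**Lemma 4.4.** *Let $t>0$, and let $g_j:\mathbb F_2^l\to[0,1]$ satisfy $\sum_zg_j(z)\le t$ for every $j$. Then the set*
$$B=\{x:\ \mathbb E_j\,g_j(E_jx)>t2^{-l}+2\varepsilon\}$$
*has at most $Ft$ elements.*

*Proof.* Let $p=\lceil\varepsilon2^l/t\rceil$. The union of $p$ random translates of $B$ has expected size at least $\frac12\min(2^n,p|B|)$. Fix translations $y_1,\dots,y_p$ whose union $B'$ is this large.

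The function $g_j'(z)=\max_ig_j(z+E_jy_i)$ has mean at most $pt2^{-l}\le t2^{-l}+\varepsilon$. Yet every $x\in B'$ has $\mathbb E_jg_j'(E_jx)>t2^{-l}+2\varepsilon$. By Fact 4.3, $|B'|<2^{l+D}\le2^{n-1}$. Hence $p|B|<2^{l+D+1}$, which gives the claim. □

Our hash function can be inverted on any small prescribed set of outputs. The proof uses halving and fingerprints, as in compression with extractors [23].

**Lemma 4.5.** *For $7D\le L\le n/2$ there are explicit linear maps $h_\omega:\mathbb F_2^n\to\mathbb F_2^L$, indexed by a set $\Omega$ of size $2^{3D}$, with the following property. For any sets $T_\omega\subset\mathbb F_2^L$ of size at most $2^{L-7D}$, there are maps $\mathrm{Dec}_\omega$ such that every $x$ satisfies*
$$\Pr_\omega\big[h_\omega(x)\in T_\omega\ \text{ and }\ \mathrm{Dec}_\omega(h_\omega(x))\ne x\big]\le4\varepsilon.$$

*Proof.* Take $l=L-2D$ and $\omega=(j,\rho)$ with $\rho\in\mathbb F_{2^{2D}}$. Define $h_\omega(x)=(E_jx,\sum_{i<n}x_i\rho^i)$. We call the second component the fingerprint.

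Let $T'_j$ consist of the first components of $\bigcup_\rho T_{(j,\rho)}$, so that $|T_j'|\le2^{l-3D}$. By Lemma 4.4, the set
$$B_0=\{x:\Pr_j[E_jx\in T_j']>3\varepsilon\}$$
has at most $2^{l-D}\le\varepsilon2^l$ elements. The conclusion holds for $x\notin B_0$ with any decoder.

Given $B_i$, call $z$ *crowded* for $j$ if it has more than $2F$ preimages in $B_i$ under $E_j$. At most $|B_i|/(2F)$ values are crowded. Let $B_{i+1}$ consist of those $x\in B_i$ for which $E_jx$ is crowded with probability greater than $3\varepsilon$. Lemma 4.4 gives $|B_{i+1}|\le|B_i|/2$, so $B_n$ is empty.

The *candidates* for $(j,z)$ are the elements of those sets $B_i\cap E_j^{-1}(z)$ that have size at most $2F$. There are at most $2Fn$ candidates. The decoder returns one with the given fingerprint, and returns $0$ if there is none.

Each $x\in B_0$ lies in some $B_i\setminus B_{i+1}$. It is therefore a candidate for $(j,E_jx)$ except with probability $3\varepsilon$. The candidates do not depend on $\rho$, so another one shares its fingerprint with probability at most $2Fn\cdot n2^{-2D}\le\varepsilon$. □

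### 4.2. A System of Measures

Set
$$u=\lceil(\log n)^{9/\delta}\rceil,\qquad \Delta=(3H+9)D,\qquad \Lambda=2^uQ,$$
where $Q$ is a power of two chosen in Section 4.3. The *scales* are the integers $L$ with $\Delta\le L\le\Delta+u$. At scale $L$, the symbol $h_\omega$ denotes the hash with output length $L$. From now on, $E_j$ has output length $u$.

A *label* consists of the following registers:

- pairs $x_i=(a_i,b_i)$ of vectors in $\mathbb F_2^{\Delta+u}$, for $1\le i\le H$;
- a triple $\alpha\in\mathbb F_2^3$;
- a list $V=(V_L)$, with $V_L\in\mathbb F_2^L$ for each scale $L$;
- elements $z\in\mathbb F_2^u$, $\phi\in(\mathbb Z_{2^u})^u$ and $w\in\mathbb Z_\Lambda$.

At scale $L$ we read only the first $L$ bits of $a_i$ and $b_i$. The labels form a finite abelian group $X$.

The unknowns are nonnegative measures $\mu_v$ on $X$, one for each *site* $v$. Place the variables of the formula at the leaves of a complete binary tree of height $H$. There are four kinds of sites.

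- A *tree site* $(L,\nu,\sigma,c)$ consists of a scale, a node $\nu$ of height $i\ge1$, a sequence $\sigma\in\Omega^{i-1}$, and a clause. It owns the register $x_i$.
- Each tree site at the root has its own *slack site*.
- A *hub* is a sequence $\sigma\in\Omega^H$. It owns $V$.
- An *output site* $(\sigma,j,\iota,\gamma)$ consists of a hub, an extractor index, a bit $\iota$, and a copy number $\gamma$. It owns $z$.

Slack sites have mass 6, and all other sites have mass 1. Let $K$ be the total mass. We take just enough copies for the output sites to carry at least $(1-\varepsilon)K$.

The constraints are of three kinds. *Equations* restrict the support of a single measure.

- **(E1)** Every bit of $x_1,\dots,x_H,V,z$ in a register not owned by the site is zero.
- **(E2)** At a tree site of height one, if the left (right) leaf is the $l$-th variable of $c$, then the first bit of $a_1$ (of $b_1$) equals $\alpha_l$.
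- **(E3)** At an output site, $\phi_l\equiv z_l+\iota\pmod 2$ for $0\le l<u$, and $w\equiv\sum_l2^l\phi_l\pmod{2^u}$.

*Links* have the form $\psi_*(\mu_v-\mu_{v'})=0$ for a homomorphism $\psi$. For each scale $L$ and each $\omega\in\Omega$, we impose the following links of scale $L$.

- **(L1)** Suppose that $\nu$ has height $i$ and is the left child of $\nu'$. Link $(L,\nu,\sigma,c)$ to $(L,\nu',\sigma\omega,c)$ by $\psi=(h_\omega(x_i)+a_{i+1},\alpha)$. For a right child, use $b_{i+1}$.
- **(L2)** Link $(L,\mathrm{root},\sigma,c)$ to the hub $\sigma\omega$ by $\psi=h_\omega(x_H)+V_L$.
- **(L3)** Link the hub $\sigma$ to $(\sigma,j,\iota,\gamma)$ by $\psi=h_\omega(E_jV+z)$.

By (E1), one summand vanishes at each end of a link. For example, (L2) equates the law of $h_\omega(x_H)$ at the tree site with the law of $V_L$ at the hub.

*Quotas* have the form $\psi_*(\mu_v+\mu_{v'})=\beta$.

- **(Q1)** For a tree site at the root and its slack site, $\psi=\alpha$, and $\beta$ is counting measure on the seven triples satisfying $c$.
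- **(Q2)** For two output sites that differ only in $\iota$, and for each $l$, $\psi=\phi_l$, and $\beta$ is counting measure on $\{0,1\}$.

**Lemma 4.6.** *If the formula is satisfiable, the system has a solution whose supports have total size at most $KQ$. In this solution, $w$ is uniform on a residue class modulo $2^u$ at every site.*

*Proof.* Fix a satisfying assignment. At each scale, give a leaf its truth value, padded with zeros. Give a node, under the sequence $\sigma\omega$, the value $h_\omega(a,b)$, where $a,b$ are the values of its children under $\sigma$.

A tree site stores the values of the two children and the assignment of $c$. A slack site takes the other six satisfying triples. A hub stores the root values at all scales. An output site stores $z=E_jV$ and the $\phi_l\in\{0,1\}$ prescribed by (E3). Finally, spread $w$ uniformly over the class prescribed by (E3), or over the zero class at the other sites. Set all remaining registers to zero. Every constraint then holds. □

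**Definition.** An *$L$-solution* is a family of nonnegative measures with the prescribed masses that satisfies all equations exactly. It must also satisfy each quota, and each link of scale $L$, up to $\ell_1$ error $\varepsilon$.

**Lemma 4.7.** *Suppose that the formula is unsatisfiable. For every $L$-solution and every $T\subset\mathbb F_2^L$ with $|T|\le2^{2D+L-\Delta}$, the probability that $V_L\in T$, averaged over the hubs, is $O(1/n)$.*

*Proof.* Let $\pi_{\nu,\sigma\omega,c}$ be the law of $(Y,\alpha)$ at the site $(L,\nu,\sigma,c)$, where $Y=h_\omega(x_i)$ and $i$ is the height of $\nu$. Put $t_i=2^{L-7D-3Di}$.

We prove the following claim by induction on $i$. Given sets $T_\sigma$, $\sigma\in\Omega^i$, of size at most $t_i$, there are maps $A_\sigma$ from $\mathbb F_2^L$ to assignments of the variables below $\nu$ such that, for every clause $c$,
$$\mathbb E_\sigma\ \pi_{\nu,\sigma,c}\big[Y\in T_\sigma\text{ and }A_\sigma(Y)\text{ conflicts with }\alpha\big]\le e_i:=6\varepsilon(2^i-1). \tag{3}$$
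A conflict is a disagreement on a variable of $c$. The maps $A_\sigma$ do not depend on $c$.

Fix $\sigma\in\Omega^{i-1}$ and apply Lemma 4.5 to the sets $T_{\sigma\omega}$. Decoding all their elements gives at most $|\Omega|t_i=t_{i-1}$ pairs $(a,b)$. Use the first components as the set $T_\sigma$ for the left child, and the second components for the right child. The induction hypothesis supplies assignment maps for both children. When $i=1$, these maps simply read the first bit. Define $A_{\sigma\omega}$ by decoding $Y$ and applying the two maps.

The event in (3) can occur in three ways. First, $Y$ may lie in $T_{\sigma\omega}$ and be decoded wrongly. The measure at the site does not depend on $\omega$, so this has average probability at most $4\varepsilon$. Otherwise, $(a_i,\alpha)$ or $(b_i,\alpha)$ lies in the corresponding event for a child. Each of these has average probability at most $e_{i-1}+\varepsilon$ by (L1), and has probability zero when $i=1$ by (E2). The total is at most $2e_{i-1}+6\varepsilon=e_i$, which proves the claim.

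Apply (3) at the root with $T_\sigma=T$, noting that $t_H=2^{2D+L-\Delta}$. Every decoded assignment falsifies some clause $c$, and then conflicts with every triple that satisfies $c$. By (L2), (Q1) and a union bound over the clauses, the required probability is at most $n(e_H+2\varepsilon)=O(1/n)$. □

**Lemma 4.8.** *Suppose that the formula is unsatisfiable, and let $\bar\mu=K^{-1}\sum_v\mu_v$ for an $L$-solution. If $g:\mathbb Z_{2^u}\to[0,1]$ has sum $t$, with $0<t\le2^{L-\Delta}$, then*
$$\int g(w\bmod2^u)\,d\bar\mu\le t2^{-u}+O(1/n).$$

*Proof.* The sites other than outputs contribute at most $\varepsilon$. Let $g_\iota(z)$ be the value of $g$ at the integer with binary digits $z_l+\iota \bmod 2$. By (Q2) and (E3), at an output site $g(w\bmod 2^u)=g_\iota(z)$ except with probability $u\varepsilon$.

We next pass from an output site to its hub. The set $T=\{g_\iota>\varepsilon\}$ has size at most $t/\varepsilon\le2^{L-7D}$. Put $\tilde g=g_\iota\mathbf 1_T$ and apply Lemma 4.5 with $T_\omega=h_\omega(T)$. Define
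$$\tilde g_\omega(Y)=\mathbf 1_{T_\omega}(Y)\,\tilde g(\mathrm{Dec}_\omega(Y)).$$
For each $z$ we have $\tilde g_\omega(h_\omega(z))=\tilde g(z)$, except for a $4\varepsilon$ fraction of the $\omega$. By (L3), the mean of $g_\iota(z)$ at the output site therefore exceeds the mean of $g_\iota(E_jV)$ at its hub by at most $10\varepsilon$.

The measure at the hub does not depend on $j$. By Lemma 4.4, $\mathbb E_jg_\iota(E_jV)\le t2^{-u}+2\varepsilon$ unless $V$ lies in a fixed set of size at most $Ft\le2^{2D+L-\Delta}$. Apply Lemma 4.7 to the projection of this set on $V_L$. □

### 4.3. Sampling Times and Data

The mass $K$ and the number of constraints are $2^{O(HD)}$, and neither depends on $Q$. Choose an integer $\kappa=O(\log^4n)$ with $\kappa\ge\Delta$, such that $2^\kappa$ exceeds their sum by more than $10n$. Set
$$Q=2^{3\kappa^2},\qquad M=2^{-2\kappa}\Lambda,\qquad k=2^{5\kappa^2}.$$

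Name the sites by distinct nonzero vectors of $\mathbb F_2^\kappa$, and let
$$G=X\times\mathbb F_2^\kappa\times\mathbb F_2^{\kappa\times\kappa}.$$
An element of $G$ consists of a label, a name, and a matrix $\Gamma$. Let $\lambda_v$ be uniform on the matrices with $v^T\Gamma=0$ and $\Gamma v=0$. An exact solution of the system defines the probability measure
$$\mu=K^{-1}\sum_v\mu_v\otimes\delta_v\otimes\lambda_v, \tag{4}$$
where $\delta_v$ is the point mass at the name $v$.

The matrix lets a character ignore all but two sites. Under $\lambda_{v''}$, the sign $(-1)^{v^T\Gamma v'}$ equals 1 if $v''\in\{v,v'\}$, and has mean zero otherwise. For the second assertion, choose vectors $p,q$ orthogonal to $v''$ with $p^Tv=q^Tv'=1$. Adding $pq^T$ to $\Gamma$ preserves $\lambda_{v''}$ and reverses the sign.

We now list characters of $G$, each with a data value equal to its integral against (4).

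*Main block.* Take the characters $e(tw/\Lambda)$ for $t$ in
$$S_0=\{t:\ 1\le t<\Lambda/2,\ Q\nmid t\},$$
with data zero. These are the correct values for the solution of Lemma 4.6.

*Name block.* Take all characters of the pair (name, $\Gamma$). The marginal of (4) on this pair does not depend on the solution, so the data are known.

*Constraint blocks.* Each constraint has the form $\psi_*(\mu_v\pm\mu_{v'})=\beta$ or, for an equation, $\psi_*\mu_v=\beta$ with $\beta$ supported at one point. Here $\psi$ is a homomorphism into a group of order at most $2^{\Delta+u+3}$. For an equation put $v'=v$. Take the characters
$$(-1)^{\xi\cdot\mathrm{name}}\,(-1)^{v^T\Gamma v'}\,\zeta(\psi(\mathrm{label})),\quad\text{with data}\quad K^{-1}(-1)^{\xi\cdot v}\int\zeta\,d\beta. \tag{5}$$
In (5), $\zeta$ runs over the characters of the target group of $\psi$. The vector $\xi$ runs over the solutions of $\xi\cdot(v+v')=1$ for a link, and of $\xi\cdot(v+v')=0$ otherwise.

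The sizes of the name block and the constraint blocks are powers of two, and are at most $M$. Repeat the entries of each of these blocks equally often, so that it has exactly $M$ entries. Give all these entries distinct positive serial numbers, and give the main block serial number zero.

Write $G=\prod_{i<r}\mathbb Z_{q_i}$, with $w$ as coordinate 0, and include $\log\Lambda$ trivial factors with $q_i=1$. Then $r=(\log n)^{O(1)}\le n$. Regard $G$ as a grid in the torus $(\mathbb R/\mathbb Z)^r$. Represent each entry by an integer vector $(t_i)$, with $0\le t_i<q_i$ in the nontrivial coordinates and the binary digits of its serial number in the trivial ones.

*Grid blocks.* For each coordinate $i$, add the $M$ vectors with $t_i=lq_i$, $M<l\le2M$, and all other coordinates zero. Their data are 1.

All the vectors are distinct, and their number is
$$m=\tfrac12\Lambda\,(1+O(2^{-\kappa})). \tag{6}$$
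Let $B=\Lambda^{\lceil1/\delta\rceil+3}$ and $N=B^r$. The vector $(t_i)$ becomes the sampling time $t=\sum_it_iB^i$. These times are distinct and lie in $\{1,\dots,N\}$. For every frequency $f$,
$$e(ft)=e\Big(\sum_it_i\theta_i(f)\Big),\qquad\text{where }\theta_i(f)=B^if\bmod1. \tag{7}$$

The construction takes quasi-polynomial time. Since $\log k=O(\log^8n)$ and $\log m\ge u$, we have $k\le2^{(\log m)^\delta}$. We argue with exact data. Rounding them to within $\Lambda^{-1/\delta}$ changes the root mean square error by at most that amount, which the estimates below absorb.

*Proof of Theorem 4.2(a).* For the solution of Lemma 4.6, the measure (4) has at most $KQ2^{\kappa^2}\le k$ points and matches all the data. Replace each point $\theta\in G$ by the frequency $f=\sum_i\theta_iB^{-i}$. Each $B\theta_i$ is an integer in $[0,B)$, so $f\in N^{-1}\mathbb Z$ and $\theta_i(f)$ is within $1/B$ of $\theta_i$. By (7), each sample changes by at most $4\pi rM\Lambda/B\le\Lambda^{-1/\delta}$. Since $m\le\Lambda$, part (a) follows. □

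### 4.4. The Lower Bound

Suppose that the formula is unsatisfiable. By (6), the bound in part (b) is negative for $s\ge\Lambda$. It therefore suffices to consider $k\le s<\Lambda$ and a signal (2) with $\mathcal E(\boldsymbol x)\le1/s$.

Let $L$ be the least integer with $2^{L-\Delta}\ge s/Q$. It is one of the scales. Call a quantity *negligible* if it is at most $2^{-\kappa^2/2+O(\kappa)}$. By (7), the signal is given by a complex measure on the torus with at most $s$ points and $\ell_1$ norm at most 1.

**Lemma 4.9.** *After discarding points of negligible total weight, we can move each remaining point to $G$, changing coordinate $i$ by at most $1/(q_iM)$. The label marginal of the resulting measure is negligibly close in $\ell_1$ to $\bar\mu$, for some $L$-solution.*

*Proof.* On each block of size $M$, the root mean square error is at most
$$\sqrt{m/(sM)}\le\varepsilon_0:=2^\kappa/\sqrt s.$$

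If $q_i\theta_i$ is at distance at least $1/M$ from $\mathbb Z$, the average of $e(lq_i\theta_i)$ over $M<l\le2M$ has modulus at most $1/2$. Averaging grid block $i$ thus shows that such points have total weight at most $2\varepsilon_0$. Discard them for every $i$, and round the other points to obtain a measure $\chi$ on $G$.

Each sample outside the grid blocks changes by at most $2r\varepsilon_0+2\pi r/M$, and $1/M\le\varepsilon_0$. Hence $\chi$ has root mean square error at most $\varepsilon_1:=2^{2\kappa}/\sqrt s$ on the name block and on each constraint block.

Apply Parseval's identity and the Cauchy-Schwarz inequality to the name block. The marginal of $\chi$ on (name, $\Gamma$) differs from that of (4), in $\ell_1$, by at most
$$\varepsilon_2:=2^{(\kappa+\kappa^2)/2}\varepsilon_1\le2^{-\kappa^2+O(\kappa)}.$$
In particular $\operatorname{Re}\chi(G)\ge1-\varepsilon_2$. Since $\|\chi\|_1\le1$, Cauchy-Schwarz gives
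$$\big\|\chi-|\chi|\big\|_1^2\le2\big(\|\chi\|_1-\operatorname{Re}\chi(G)\big)\le2\varepsilon_2.$$

Let $\mu_v$ be $K$ times the label marginal of the part of $|\chi|$ with name $v$. These measures have the prescribed masses up to negligible errors. Apart from negligible weight, every point of $\chi$ carries the name $v$ of a site and satisfies $v^T\Gamma=0$ and $\Gamma v=0$.

Now take a constraint block. Multiply the samples (5) by $(-1)^{\xi\cdot v}$ and average over $\xi$. This retains only the names $v$ and $v'$, with the signs that appear in the constraint. By Parseval's identity in $\zeta$, the residual of the constraint, computed from $K(-1)^{v^T\Gamma v'}\chi$, has $\ell_2$ norm at most $K\varepsilon_1$. Computing it from $\mu_v$ and $\mu_{v'}$ instead changes it negligibly in $\ell_1$.

For a link of scale $L$, the target group has at most $2^{L+3}\le2^{\Delta+4}s/Q$ elements. The $\ell_2$ bound therefore gives an $\ell_1$ bound of $K2^{2\kappa}\sqrt{2^{\Delta+4}/Q}$, which is negligible.

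For an equation or a quota, $\beta$ has at most seven points, so the error on its support is negligible. The measure being compared with $\beta$ is nonnegative and has the same mass up to a negligible error. Its weight outside that support is therefore negligible as well.

Finally, at each site move the weight that violates an equation to a label satisfying all equations of the site, and rescale to the prescribed mass. There are at most $2^\kappa$ sites and constraints, so the total change is negligible. The result is an $L$-solution. □

*Proof of Theorem 4.2(b).* Choose a set $W\subset\mathbb Z_\Lambda$ of exactly $s$ elements that contains the $w$-coordinates of the rounded points. Define
$$g(z)=Q^{-1}\big|\{w\in W:\ w\equiv z\bmod2^u\}\big|,\qquad p(w)=\mathbf 1_W(w)-g(w\bmod2^u),$$
and put $a=s/\Lambda$. Then $0\le g\le1$ and $\sum g=s/Q\le2^{L-\Delta}$. By Lemma 4.9, $\bar\mu$ gives all but negligible weight to $\{w\in W\}$. Lemma 4.8 therefore yields
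$$\int p\,d\bar\mu\ge1-a-O(1/n). \tag{8}$$
We also have $|p|\le1$ and
$$\sum_wp(w)^2=s-Q\sum_zg(z)^2\le s(1-a).$$

The function $p$ is real and sums to zero on each residue class modulo $2^u$. Its Fourier coefficients $\hat p(t)$ thus vanish when $Q\mid t$. Hence $p(w)=2\operatorname{Re}P(w/\Lambda)$, where
$$P(\theta)=\sum_{t\in S_0}\hat p(t)e(t\theta),\qquad\sum_{t\in S_0}|\hat p(t)|^2\le\frac{s(1-a)}{2\Lambda}. \tag{9}$$

We must also control $P$ off the grid. Summing geometric series gives, for every $\theta$,
$$|P(\theta)|\le\frac1\Lambda\sum_w\Big|\sum_{1\le t<\Lambda/2}e\big(t(\theta-w/\Lambda)\big)\Big|=O(\log\Lambda).$$
So the discarded points and the $\ell_1$ error in Lemma 4.9 have a negligible effect on the integral of $P$. Rounding changes $P$ by at most $(2\pi/M)\sum_{t\in S_0}|\hat p(t)|\le2\pi\sqrt\Lambda/M$, which is also negligible. From (8),
$$2\operatorname{Re}\sum_{t\in S_0}\hat p(t)x_t=2\operatorname{Re}\sum_lc_lP(f_l)\ge1-a-O(1/n).$$

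Apply Cauchy-Schwarz with (9), and use $(b-\epsilon)_+^2/b\ge b-2\epsilon$ for $b=1-a$. We obtain
$$\sum_{t\in S_0}|x_t|^2\ge\frac{\Lambda}{2s}\Big(1-\frac s\Lambda-O(1/n)\Big).$$
The data vanish on $S_0$. Dividing by $m$ and using (6),
$$\mathcal E(\boldsymbol x)\ge\frac{1-O(1/n)}s-\frac1{2m},$$
which proves part (b). □

## 5. APPLICATIONS

Throughout this section we assume $\mathrm{NP}\not\subseteq\mathrm{QP}$ and fix $\delta\in(0,1/2)$. The statements extend to randomized algorithms under the corresponding randomized assumption.

### 5.1. Moment Problems

**Corollary 5.1.** *Consider moment problems given with an integer $k\le2^{(\log m)^\delta}$ and the promise $\mathcal E_k\le m^{-1/\delta}$. No algorithm running in time quasi-polynomial in $N$ can always return an integer $s\ge k$ and a feasible $s$-atom signal with error at most $(1-2\delta)/s-1/d$.*

*Proof.* Run such an algorithm, for its allotted time, on the instance of Theorem 4.2. Check the feasibility of its output and evaluate the error to within $\delta/(4s)$. An output meeting the guarantee is found in case (a). In case (b), every feasible output misses the guarantee by at least $\delta/s$. This decides satisfiability in quasi-polynomial time. □

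Together with Theorem 4.1, this shows that the number of atoms an efficient method needs for squared error $\epsilon^2$ is, in the worst case,
$$\frac{1+o(1)}{\epsilon^2+1/d},\qquad\text{for } m^{-1/\delta}\ll\epsilon^2\ll1/k.$$
For $\epsilon^2\gg1/d$ this is Maurey's count $1/\epsilon^2$. For $\epsilon^2\ll1/d$ it is Carathéodory's count $d$. In both ranges $k$ atoms would suffice.

### 5.2. Sparse Signal Recovery

Let $\boldsymbol\Phi\in\mathbb R^{d\times N}$ have as columns the real and imaginary parts of $m^{-1/2}(e(lt/N))_{t\in S}$, for $0\le l<N$, and scale the data in the same way. The columns have unit length. The signal in Theorem 4.2(a) corresponds to a $k$-sparse vector with $\|\boldsymbol x\|_1\le1$. Conversely, every $s$-sparse vector in the $\ell_1$ ball gives a signal of the form (2). Corollary 5.1 therefore holds for $\ell_1$-constrained least squares, even with a partial Fourier matrix.

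### 5.3. Group Sparse Models

With singleton groups, the latent group lasso norm is the $\ell_1$ norm. The same curve is thus optimal for methods that handle arbitrary groups and measurement matrices.

## 6. CONCLUSIONS AND FURTHER RESEARCH

We have shown that $1/s-1/d$ is, up to lower-order terms, the best tradeoff between sparsity and squared error that an efficient method can guarantee for atomic norm constrained least squares, assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$. A forward-backward method attains it, and the existence of a far sparser solution does not improve it. Guarantees that explain the gains observed in [5] must therefore use further structure, such as random sampling or separated frequencies.

Two questions remain. Our reduction takes quasi-polynomial time, and we do not know whether the sharp constants follow from $\mathrm P\ne\mathrm{NP}$ alone. The lower bound also uses the constraint on the coefficient sum, and it is open whether the curve changes when that constraint may be exceeded by a constant factor.
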